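\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.05in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Ent}{\mathrm H}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp loss of concentration along Wasserstein geodesics\\ with one strongly log-concave endpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu_0=e^{-V}\dd x$ be a probability measure on $\R^n$ with $I\leq\nabla^2V\leq\Lambda I$, and let $\mu_1$ satisfy the transport inequality $T_1$ with the constant of the standard Gaussian measure. We prove that the largest possible $T_1$ constant of their Wasserstein midpoint is, up to universal factors,
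\[
 \min\{n,\ \Lambda^{1/3}n^{2/3}\}.
\]
This order is reached with $\mu_0$ Gaussian and $\mu_1$ a $1$-Lipschitz image of the standard Gaussian measure. The dimension-free inequality of Gozlan, Malamut and Waldspurger for two strongly log-concave endpoints therefore breaks down when one of them is replaced by such an image. More generally, for every $h\geq1$, we find the order of the largest $W_1$ or $W_2$ distance between the midpoint and a measure of relative entropy at most $h$. Finally, for planar geodesics joining the standard Gaussian measure to its $1$-Lipschitz images, we show that the Poincar\'e and $T_2$ constants of the interior points admit no uniform bound.
\end{abstract}

\section{Introduction}

This paper determines how much concentration of measure can be lost along a Wasserstein geodesic when only one endpoint is strongly log-concave. We construct geodesics along which the loss is a power of the dimension, and we prove an upper bound of the same order. Definitions are collected in the Notation section below.

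Our starting point is a theorem of Gozlan, Malamut and Waldspurger \cite[Theorem~2.1]{GMW}. Write $\mathsf T_p(\mu)$ for the best constant in the inequality $W_p^2(\mu,\nu)\leq\mathsf T_p(\mu)\Ent(\nu\mid\mu)$. If $\mu_0$ and $\mu_1$ are both $1$-strongly log-concave, then their geodesic satisfies
\begin{equation}\label{eq:GMW}
 \mathsf T_1(\mu_t)\leq\mathsf T_2(\mu_t)\leq2,\qquad t\in[0,1],
\end{equation}
as does the standard Gaussian measure $\gamma_n$. This strengthens the Poincar\'e inequality by which Han and Zhu \cite{HZ1} answered a question of Aishwarya and Rotem \cite{AR}. On the line no curvature is needed, since $\sqrt{\mathsf T_1}$ and $\sqrt{\mathsf T_2}$ are convex along every geodesic \cite[Corollary~3.3]{GMW}. In the plane, \cite[Section~5]{GMW} gives two measures carried by broken lines which satisfy $T_2$ while their interpolants do not.

Two questions remain. Neither endpoint of that example is log-concave, so one curved endpoint might still be enough for \eqref{eq:GMW}. Also, the example does not make $\mathsf T_1$ infinite, and no example can: if $\mathsf T_1(\mu_i)\leq2$ for $i=0,1$, a moment estimate gives $\mathsf T_1(\mu_t)\leq Cn$. For $T_1$, that is, for Gaussian concentration, the issue is the dependence on the dimension.

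\medskip

Let $\mathcal A(n,\Lambda)$ be the set of pairs of probability measures $(\mu_0,\mu_1)$ on $\R^n$ such that
\begin{equation}\label{eq:class}
 \mu_0=e^{-V}\dd x,\quad V\in C^2(\R^n),\quad I\leq\nabla^2V\leq\Lambda I,
\end{equation}
and $\mathsf T_1(\mu_1)\leq2$. We prove in Corollary~\ref{cor:T1} that, for all $n\geq1$ and $\Lambda\geq1$,
\begin{equation}\label{eq:main}
 \sup_{\mathcal A(n,\Lambda)}\mathsf T_1(\mu_{1/2})\asymp\min\{n,\ \Lambda^{1/3}n^{2/3}\}.
\end{equation}
In our examples $\mu_0$ is Gaussian and $\mu_1$ is a \emph{Gaussian contraction}, by which we mean the image of $\gamma_n$ under a $1$-Lipschitz map of $\R^n$. Every $1$-strongly log-concave measure is a Gaussian contraction, by Caffarelli's theorem \cite{Caf}. Every Gaussian contraction satisfies the $T_2$, logarithmic Sobolev and isoperimetric inequalities of $\gamma_n$, with the same constants. So none of these properties can replace strong log-concavity in \eqref{eq:GMW}, even at a single endpoint. For $\mu_0=\gamma_n$, the midpoint can give mass bounded below to two sets at distance $cn^{1/3}$, and this exponent is optimal. If $\mu_0$ may be any Gaussian measure with covariance at most $I$, the moment estimate $Cn$ is already optimal.

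Estimate \eqref{eq:main} comes from a description of the whole concentration profile. Put
\begin{equation}\label{eq:Psi}
 \Psi(h)=\Psi_{n,\Lambda}(h)=\sqrt h+\min\bigl\{\sqrt n,\ (n^2\Lambda h)^{1/6}\bigr\}.
\end{equation}
Theorems~\ref{thm:lower} and~\ref{thm:upper} give, for $p=1,2$ and every $h\geq1$,
\begin{equation}\label{eq:profile}
 \sup_{\mathcal A(n,\Lambda)}\ \sup_{\Ent(\nu\mid\mu_{1/2})\leq h}W_p(\mu_{1/2},\nu)\asymp\Psi(h).
\end{equation}
With two $1$-strongly log-concave endpoints, only the term $\sqrt h$ is present. Our bounds hold for every $t\in(0,1)$, with a factor $\min\{t,1-t\}$ in the lower bound for distances, which we have not tried to optimize. We do not determine the $W_2$ profile for $h<1$. We do show, in Theorem~\ref{thm:plane}, that it is not bounded by a multiple of $\sqrt h$: already for $\mu_0=\gamma_2$, the Poincar\'e constant of $\mu_t$ is unbounded as $\mu_1$ ranges over Gaussian contractions.

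\medskip

Both bounds in \eqref{eq:profile} use the two-map Talagrand inequality of Kolesnikov \cite{Kol}, as does the proof of \eqref{eq:GMW}. Applied at the curved endpoint only, it reduces the concentration of $\mu_t$ to the sensitivity of the optimal plan under a reweighting of $\mu_1$.

This relates the problem to the stability of Brenier maps. For a uniform source on a convex body and bounded targets, the optimal H\"older exponent is $1/3$ \cite{OAI}; see \cite{LM,Ruan,WW} for log-concave sources. We borrow the mechanism of the three-atom example of \cite{OAI}, of which a Gaussian version is in \cite{Ruan}: a very small motion of a light atom changes the shape of its thin cell. Products of atomic measures, however, have no dimension-free concentration. Our construction reproduces this mechanism with targets that are uniformly Lipschitz images of a Gaussian measure, and then places two high-dimensional targets inside a single Gaussian contraction.

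The stability bounds for maps do not give our upper bound. For instance, the bound $17n^{2/3}r^{2/3}W_2^{1/3}$ of Wang and Wang \cite{WW}, for targets in a ball of radius $r$, exceeds the trivial bound when $r\asymp\sqrt n$ and $W_2\asymp1$. We compare plans instead of maps, as Li and Nochetto \cite{LN} and Ford \cite{Ford} do in other settings, and we obtain the estimate we need by perturbing the cost.

Section~\ref{sec:lower} contains the construction, Section~\ref{sec:upper} the matching upper bound, and Section~\ref{sec:plane} the planar counterexamples.

\subsection*{Notation}
The letters $c,C$ denote positive universal constants, which may change from line to line, and $a\asymp b$ means $cb\leq a\leq Cb$. We write $\Pp_2(\R^n)$ for the probability measures with finite second moment, $W_p$ for the Wasserstein distance associated with the Euclidean norm, and $\Ent(\nu\mid\mu)=\int\log(\mathrm d\nu/\mathrm d\mu)\dd\nu$ for the relative entropy. The Poincar\'e constant $C_P(\mu)$ is the best constant in $\operatorname{Var}_\mu(f)\leq C_P(\mu)\int|\nabla f|^2\dd\mu$, for bounded $C^1$ functions with bounded gradient. Linearization gives $2C_P\leq\mathsf T_2$. A measure $e^{-V}\dd x$ is $1$-strongly log-concave if $V-|\cdot|^2/2$ is convex. The distribution function of $\gamma_1$ is $\Phi$, and $\|X\|=(\E|X|^2)^{1/2}$ for a random vector $X$.

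If $\mu,\eta\in\Pp_2(\R^n)$ and $\mu$ is absolutely continuous, $\pi[\mu,\eta]\in\Pp_2(\R^{2n})$ is their unique quadratic optimal plan. It depends continuously on $\eta$ for $W_2$, by uniqueness and \cite[Theorem~5.20]{Vil}. The geodesic is $\mu_t=(e_t)_\#\pi[\mu_0,\mu_1]$, where $e_t(x,y)=(1-t)x+ty$. Set $\bar t=\min\{t,1-t\}$. The support of an optimal plan is monotone, so any two of its points $\omega,\omega'$ satisfy
\begin{equation}\label{eq:bilip}
 \bar t\,|\omega-\omega'|\leq|e_t(\omega)-e_t(\omega')|\leq|\omega-\omega'|.
\end{equation}

\section{Loss of concentration with a Gaussian endpoint}\label{sec:lower}

The following theorem is our main result.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\geq1$, $\Lambda\geq1$ and $h\geq1$. There exist a centered Gaussian measure $\mu_0$ on $\R^n$, with covariance between $\Lambda^{-1}I$ and $I$, and a Gaussian contraction $\mu_1$ with the following property. For every $t\in(0,1)$, there are closed sets $A_-,A_+\subset\R^n$ such that
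\begin{equation}\label{eq:sets}
 \mu_t(A_-)\geq\tfrac14,\qquad\mu_t(A_+)\geq e^{-Ch},\qquad\dist(A_-,A_+)\geq c\,\bar t\,\Psi(h).
\end{equation}
Moreover, some probability measure $\nu$ satisfies $\Ent(\nu\mid\mu_t)\leq h$ and $W_1(\mu_t,\nu)\geq c\,\bar t\,\Psi(h)$.
\end{theorem}

We will not compute the optimal plan between $\mu_0$ and $\mu_1$. Lemma~\ref{lem:reweight} below allows us to compare two parts of it with explicit plans, which are products of planar ones.

\subsection{Reweighting an optimal plan}

We use Kolesnikov's inequality \cite{Kol} in the form given in \cite[Lemma~2.2]{GMW}. Let $\eta\in\Pp_2(\R^n)$ be absolutely continuous, and let $u,v$ be convex functions whose gradients send $\eta$ to $\mu$ and to $\mu'\in\Pp_2(\R^n)$. If $\mu$ is $1$-strongly log-concave, then
\begin{equation}\label{eq:two-map}
 \int|\nabla u-\nabla v|^2\dd\eta\leq2\Ent(\mu'\mid\mu).
\end{equation}

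\begin{lemma}\label{lem:reweight}
Let $\mu_0$ be $1$-strongly log-concave, $\mu_1\in\Pp_2(\R^n)$ and $\pi=\pi[\mu_0,\mu_1]$. Let $\sigma$ be a probability measure on $\R^{2n}$ with $\Ent(\sigma\mid\pi)<\infty$ and with second marginal $\eta\in\Pp_2(\R^n)$. Then
\[
 W_2^2(\sigma,\pi[\mu_0,\eta])\leq2\Ent(\sigma\mid\pi).
\]
\end{lemma}

\begin{proof}
The first marginal $\mu'$ of $\sigma$ satisfies $\Ent(\mu'\mid\mu_0)\leq\Ent(\sigma\mid\pi)$. In particular it is absolutely continuous and belongs to $\Pp_2(\R^n)$. Like $\pi$, the measure $\sigma$ is carried by the graph of the gradient of a convex function, so $\sigma=\pi[\mu',\eta]$. For every absolutely continuous $\eta'\in\Pp_2(\R^n)$, inequality \eqref{eq:two-map} gives
\[
 W_2^2(\pi[\mu',\eta'],\pi[\mu_0,\eta'])\leq2\Ent(\mu'\mid\mu_0).
\]
It remains to let $\eta'$ tend to $\eta$.
\end{proof}

\subsection{A family of planar Brenier maps}\label{sub:planar}

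Let $k:\R\to[0,\infty)$ be the convex function which vanishes on $(-\infty,-1]$ and satisfies $k''(z)=\frac{15}{16}(1-z^2)_+^2$. Since $k''$ is an even probability density, $k(z)=z+k(-z)$. Thus $k\geq z_+$ and $k(z)=z$ for $z\geq1$. Also $k(z)\asymp(1+z)^4$ on $[-1,1]$.

For parameters $\delta,b\in[0,1]$ and $\ell\in\{3,5\}$, define the convex functions
\begin{equation}\label{eq:potential}
 \psi(z)=k(z)+\delta k(-z)+b\,k(-z-\ell),\qquad
 \varphi(s,z)=\max\Bigl\{\sqrt{s^2+z_+^2},\ \psi(z)\Bigr\}.
\end{equation}
The last term of $\psi$ vanishes for $z\geq1-\ell$, and in particular for $z\geq-2$. The second term of the maximum is the larger one on the channel
\[
 \Omega=\{(s,z):|s|<w(z)\},\qquad w=\sqrt{\psi^2-z_+^2},
\]
which is contained in $\{z<1\}$. On $\Omega$ we have $\nabla\varphi=(0,\psi'(z))$. Almost everywhere outside $\Omega$ we have $\nabla\varphi=(s,z_+)/|(s,z_+)|$, which is $(\pm1,0)$ when $z<0$. Hence
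\[
 \eta=(\nabla\varphi)_\#\gamma_2
\]
is carried by a set shaped like an umbrella: the upper unit half-circle together with the segment $\{0\}\times[-\delta-b,1]$.

Let $\Gamma:[-2,r_*]\to\R^2$ be the following unit-speed path. It satisfies $\Gamma(r)=(0,r)$ for $r\leq1$, then follows the half-circle from $(0,1)$ to $(1,0)$, and then follows it back to $(-1,0)$. Share the mass of the quarter-circle that is covered twice equally between the two passages. This gives a probability measure $\tilde\eta$ on $J=[-\delta-b,r_*]$ with $\Gamma_\#\tilde\eta=\eta$. We denote by $M$ its distribution function, by $Q$ its quantile function, and by $\rho$ the density of its absolutely continuous part.

The region $\{z>0,\ s^2+z^2>4\}$ does not meet $\Omega$, and $\nabla\varphi$ is the radial projection there. Therefore
\begin{equation}\label{eq:rho-circle}
 \rho\geq c\quad\text{almost everywhere on }[1,r_*].
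\end{equation}
Next, the nondecreasing $C^1$ function $\psi'$ maps $[-6,1]$ onto $[-\delta-b,1]$. Almost every $r$ in the latter interval is thus of the form $r=\psi'(z)$ with $-6<z<1$ and $\psi''(z)>0$. At such a point, with $q=(2\Phi(w)-1)\Phi'$,
\begin{equation}\label{eq:rho-segment}
 M(r)=\int_{-\infty}^zq\leq\int_{-\infty}^zw\dd\gamma_1,\qquad
 \rho(r)=\frac{q(z)}{\psi''(z)}\geq c\,\frac{w(z)}{\psi''(z)}.
\end{equation}
The last inequality holds because $w\leq C$ on $[-6,1]$. Finally, on $[0,1]$ we have $\psi-z\geq k(-z)\geq c(1-z)^4$ and $\psi+z\geq k(0)$, so that
\begin{equation}\label{eq:top}
 w(z)\geq c(1-z)^2\geq c\,\psi''(z),\qquad0\leq z\leq1.
\end{equation}

\begin{lemma}\label{lem:param}
There is a universal constant $L\geq1$ such that, if $0<\delta\leq1$ and $0\leq b\leq\delta^{2/3}$, the map $F=\Gamma\circ Q\circ\Phi$, which sends $\gamma_1$ to $\eta$, is $L$-Lipschitz.
\end{lemma}

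\begin{proof}
We claim that $\rho\geq cM^{3/4}$ almost everywhere on $J$. By \eqref{eq:rho-circle}--\eqref{eq:top}, only the points $r=\psi'(z)$ with $z<0$ need attention. There $w=\psi$.

If $-6<z\leq-1$, then $\psi(z)\geq\delta$ and $\psi''(z)\leq b\leq\delta^{2/3}$. Hence $\rho(r)\geq c\delta^{1/3}$, while $M(r)\leq C(\delta+b)\leq C\delta^{2/3}$.

If $z=-1+u$ with $0<u<1$, then $\psi(z)\geq c(u^4+\delta)$ and $\psi''(z)\leq Cu^2$. Hence
\[
 \rho(r)\geq c(u^2+\delta u^{-2})\geq c(u^2+\delta^{1/2}),\qquad M(r)\leq C(u^5+\delta^{2/3}).
\]
The claim follows in both cases.

Let $0<v<v'<1$. Since $M\geq v$ on the interval $(Q(v),Q(v'))$, we get
\[
 v'-v\geq\tilde\eta\bigl((Q(v),Q(v'))\bigr)\geq c\,v^{3/4}\bigl(Q(v')-Q(v)\bigr).
\]
Thus $Q$ is locally Lipschitz with $Q'(v)\leq Cv^{-3/4}$. The function $\Phi'\Phi^{-3/4}$ is bounded on $\R$ and $\Gamma$ is $1$-Lipschitz, which proves the lemma.
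\end{proof}

We now choose two members of this family whose targets are very close and whose channels have different shapes. The difference is detected by the $1$-Lipschitz function
\[
 g(z,v)=\min\bigl\{\dist(z,\R\setminus[-4,-3]),\ (1-|v|)_+\bigr\},\qquad(z,v)\in\R^2.
\]

\begin{lemma}\label{lem:pair}
For every $\delta\in(0,1]$, there are convex functions $\varphi_\pm$ on $\R^2$ and bounded $L$-Lipschitz maps $F_\pm:\R\to\R^2$, with $(F_\pm)_\#\gamma_1=(\nabla\varphi_\pm)_\#\gamma_2$, such that:
\begin{enumerate}
\item[(i)] $F_+$ and $F_-$ have the same first coordinate, and $\int|F_+-F_-|^2\dd\gamma_1\leq C\delta^3$;
\item[(ii)] the numbers $\tau_\pm=\int g(z,\partial_s\varphi_\pm(s,z))^2\dd\gamma_2$ are positive, and $\sqrt{\tau_+}-\sqrt{\tau_-}\geq c\sqrt\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\delta$ and let $p(b,\ell)=\gamma_2(\Omega\cap\{z<-1\})$. This quantity is continuous in $b$, and $p(0,3)=p(0,5)\leq p(\delta,5)\leq p(\delta,3)$. We can therefore choose $a\in[0,1]$ such that
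\[
 p:=p(a\delta,3)=p(\delta,5).
\]
Note that $p\leq C\delta$. We have $p(a\delta,3)-p(0,3)\leq Ca\delta$, whereas the strip $-6<z<-5$ shows that $p(\delta,5)-p(0,5)\geq c\delta$. Hence $a\geq c$. Use the index $+$ for the parameters $(b,\ell)=(a\delta,3)$ and the index $-$ for $(b,\ell)=(\delta,5)$. Let $F_\pm$ be given by Lemma~\ref{lem:param}.

The potentials $\varphi_\pm$ coincide on $\{z\geq-2\}$. In both cases, the part of $\{z<-1\}$ outside the channel has mass $\Phi(-1)-p$ and is sent in equal shares to $(1,0)$ and $(-1,0)$. So $\tilde\eta_+$ and $\tilde\eta_-$ coincide on $(-\delta,r_*]$, and both give the remaining mass $p$ to $[-2\delta,-\delta]$. It follows that $F_+=F_-$ on $\{\Phi>p\}$, and that both maps take values in $\{0\}\times[-2\delta,-\delta]$ on $\{\Phi\leq p\}$. This proves (i).

For $z<0$, the derivative $\partial_s\varphi_\pm$ is $0$ in $\Omega_\pm$ and has modulus $1$ almost everywhere outside. Thus
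\[
 \tau_\pm=\int_{\Omega_\pm}\dist(z,\R\setminus[-4,-3])^2\dd\gamma_2.
\]
On $[-4,-3]$ we have $w_-(z)=\delta|z|$ and $w_-+ak(0)\delta\leq w_+\leq5\delta$. Consequently $0<\tau_\pm\leq C\delta$ and $\tau_+-\tau_-\geq c\delta$, which gives (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Suppose first that $n\geq3$. Set
\[
 m=\Bigl\lfloor\frac{n-1}2\Bigr\rfloor\geq\frac n4,\qquad\varepsilon=\Lambda^{-1/2},\qquad
 \delta=\min\bigl\{1,(\Lambda h/n)^{1/3}\bigr\},\qquad\alpha=\frac1{6L}.
\]
Then $m\varepsilon^2\delta^3\leq h$ and $\Psi(h)=\sqrt h+\sqrt{n\delta}$.

\medskip\noindent\emph{The endpoints.}
Let $\mu_0$ be the centered Gaussian measure with independent coordinates, of variance $\varepsilon^2$ for $x_1,x_3,\dots,x_{2m-1}$ and of variance $1$ for the others. With $B=\operatorname{diag}(1,\varepsilon)$ and $F_\pm$ as in Lemma~\ref{lem:pair}, define $U_\pm:\R^m\to\R^n$ by
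\[
 U_\pm(\xi)=\alpha\bigl(BF_\pm(\xi_1),\dots,BF_\pm(\xi_m),0\bigr),
\]
and let $\nu_\pm=(U_\pm)_\#\gamma_m$. The gradient of the convex function
\begin{equation}\label{eq:product}
 x\longmapsto\alpha\varepsilon\sum_{i=1}^m\varphi_\pm(x_{2i-1}/\varepsilon,\ x_{2i})
\end{equation}
sends $\mu_0$ to $\nu_\pm$. It therefore induces the plan $\pi_\pm=\pi[\mu_0,\nu_\pm]$.

The maps $U_\pm$ are $\frac16$-Lipschitz. By Lemma~\ref{lem:pair}(i), their difference $D=U_+-U_-$ satisfies
\begin{equation}\label{eq:D}
 \int|D|^2\dd\gamma_m\leq Cm\varepsilon^2\delta^3\leq Ch.
\end{equation}
Let $P_r$ be the projection of $\R^n$ onto the closed centered ball of radius $r\geq0$, and put
\[
 U(\xi,r)=U_-(\xi)+P_{r_+/2}(D(\xi)),\qquad\mu_1=U_\#\gamma_{m+1}.
\]
Since $P_r(v)$ is $1$-Lipschitz in each of $r$ and $v$, we have $|U(\xi,r)-U(\xi',r')|\leq\frac12|\xi-\xi'|+\frac12|r-r'|$. As $m+1\leq n$, the measure $\mu_1$ is a Gaussian contraction.

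\medskip\noindent\emph{Two parts of the optimal plan.}
We have $U(\xi,r)=U_-(\xi)$ for $r\leq0$, and so $\nu_-\leq2\mu_1$. We also have $U(\xi,r)=U_+(\xi)$ for $r\geq2|D(\xi)|$. Thus $\nu_+$ is the image under $U$ of the probability measure
\[
 \frac{\mathbf 1_{\{r\geq2|D(\xi)|\}}}{\Phi(-2|D(\xi)|)}\,\gamma_{m+1}(\mathrm d\xi,\mathrm dr).
\]
For $r\geq0$, the bound $\Phi(-r)\geq\Phi'(r+1)$ gives $-\log\Phi(-r)\leq r^2+2$. By data processing and \eqref{eq:D},
\[
 \Ent(\nu_+\mid\mu_1)\leq2+4\int|D|^2\dd\gamma_m\leq Ch.
\]
Let $\pi=\pi[\mu_0,\mu_1]$ and $\sigma_\pm=\frac{\mathrm d\nu_\pm}{\mathrm d\mu_1}(y)\,\pi$. The second marginal of $\sigma_\pm$ is $\nu_\pm$. Moreover $\sigma_-\leq2\pi$ and $\Ent(\sigma_\pm\mid\pi)\leq Ch$. Lemma~\ref{lem:reweight} yields
\begin{equation}\label{eq:close}
 W_2(\sigma_\pm,\pi_\pm)\leq C\sqrt h.
\end{equation}

\medskip\noindent\emph{Separation of the two parts.}
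Consider the $1$-Lipschitz function on $\R^{2n}$
\[
 f(x,y)=\alpha\Bigl(\sum_{i=1}^mg(x_{2i},\ y_{2i-1}/\alpha)^2\Bigr)^{1/2}.
\]
By \eqref{eq:product}, under $\pi_\pm$ the variable $\Sigma=(f/\alpha)^2$ is a sum of $m$ independent variables with values in $[0,1]$ and mean $\tau_\pm$. Hence
\[
 \E\bigl(\sqrt\Sigma-\sqrt{m\tau_\pm}\bigr)^2\leq\frac{\operatorname{Var}\Sigma}{m\tau_\pm}\leq1.
\]
Set $r_\pm=\alpha\sqrt{m\tau_\pm}$. By \eqref{eq:close} and Lemma~\ref{lem:pair}(ii), there are universal constants $c_1,C_1>0$ such that
\[
 \|f-r_\pm\|_{L^2(\sigma_\pm)}\leq C_1\sqrt h,\qquad r_+-r_-\geq c_1\sqrt{n\delta}.
\]
The sets $E_\pm=\{\omega\in\operatorname{spt}\pi:|f(\omega)-r_\pm|\leq2C_1\sqrt h\}$ therefore satisfy $\sigma_\pm(E_\pm)\geq3/4$. This gives $\pi(E_-)\geq3/8$. It also gives $\pi(E_+)\geq e^{-Ch}$, because
\[
 \sigma_+(E_+)\log\frac1{\pi(E_+)}\leq\Ent(\sigma_+\mid\pi)+\log2.
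\]
If $c_1\sqrt{n\delta}\geq8C_1\sqrt h$, then $\dist(E_-,E_+)\geq\frac12c_1\sqrt{n\delta}\geq c\Psi(h)$. By \eqref{eq:bilip}, the sets $A_\pm=e_t(E_\pm)$ are closed and satisfy \eqref{eq:sets}.

If instead $c_1\sqrt{n\delta}<8C_1\sqrt h$, or if $n\leq2$, then $\Psi(h)\leq C\sqrt h$. In these cases we take $\mu_0=\mu_1=\gamma_n$, $A_-=\{x_1\leq0\}$ and $A_+=\{x_1\geq\sqrt h\}$.

\medskip\noindent\emph{The last assertion.}
The measures $\mu_t(\,\cdot\mid A_\pm)$ have entropy at most $C_2h$ relative to $\mu_t$, for a universal $C_2\geq1$. By the triangle inequality one of them, say $\nu'$, satisfies $W_1(\mu_t,\nu')\geq\frac12\dist(A_-,A_+)$. Take $\nu=\mu_t+(\nu'-\mu_t)/C_2$. Then $\Ent(\nu\mid\mu_t)\leq h$ by convexity, and $W_1(\mu_t,\nu)=W_1(\mu_t,\nu')/C_2$ by Kantorovich--Rubinstein duality.\qed

\begin{remark}
The singularity of $\mu_1$ plays no role. If $Y\sim\mu_1$ and $G\sim\gamma_n$ are independent and $0<\beta<1$, the law of $\sqrt{1-\beta}\,Y+\sqrt\beta\,G$ has a smooth positive density and is a $1$-Lipschitz image of $\gamma_{2n}$. By continuity of the optimal plan, \eqref{eq:sets} persists for small $\beta$, with slightly enlarged sets and other constants $c,C$.
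\end{remark}

\section{A matching transport-entropy inequality}\label{sec:upper}

We now show that the examples of Section~\ref{sec:lower} are the worst possible ones, even in the larger class $\mathcal A(n,\Lambda)$.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $(\mu_0,\mu_1)\in\mathcal A(n,\Lambda)$, $t\in[0,1]$ and $h\geq1$. Every probability measure $\nu$ with $\Ent(\nu\mid\mu_t)\leq h$ satisfies $W_2(\mu_t,\nu)\leq C\,\Psi(h)$.
\end{theorem}

\begin{corollary}\label{cor:T1}
Let $n\geq1$, $\Lambda\geq1$ and $K=\min\{n,\Lambda^{1/3}n^{2/3}\}$. For every $t\in(0,1)$,
\[
 c\,\bar t^{\,2}K\leq\sup_{\mathcal A(n,\Lambda)}\mathsf T_1(\mu_t)\leq CK.
\]
The lower bound still holds if $\mu_0$ is required to be Gaussian and $\mu_1$ to be a Gaussian contraction.
\end{corollary}

In view of Lemma~\ref{lem:reweight}, we must control the change of an optimal plan when its target moves. We first perturb the cost and keep the target fixed, and then exchange the two perturbations. A related principle, by which an estimate at fixed target controls the response to a moving target, is used by Han and Zhu \cite{HZ2} for proximal maps.

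\subsection{Perturbation of the cost and of the target}

In this subsection, $\mu_0$ is centered and satisfies \eqref{eq:class}. The Poincar\'e inequality and an integration by parts give
\begin{equation}\label{eq:moments}
 \int|x|^2\dd\mu_0\leq n,\qquad\int|\nabla V|^2\dd\mu_0=\int\Delta V\dd\mu_0\leq\Lambda n.
\end{equation}

\begin{lemma}\label{lem:cost}
Let $\eta\in\Pp_2(\R^n)$ be absolutely continuous, let $f\in C^2(\R^{2n})$ satisfy $-I\leq\nabla^2f\leq I$, and let $0<\theta\leq1/2$. Put $c_\theta(x,y)=x\cdot y+\theta f(x,y)$. Let $(X,Y)$ maximize $\E c_\theta(X,Y)$ among the couplings of $\mu_0$ and $\eta$, and let $X^0$ be the image of $Y$ under the Brenier map from $\eta$ to $\mu_0$. Then $X$ is a function of $Y$ and, with $\Xi=Y+\nabla_yf(X,Y)$,
\[
 \|X+\theta\Xi-X^0\|^2\leq4\theta n+2\theta\sqrt{\Lambda n}\,\|\Xi\|+\Lambda\theta^2\|\Xi\|^2.
\]
\end{lemma}

\begin{proof}
The cost is continuous with at most quadratic growth, so maximizers exist. By Kantorovich duality \cite[Theorem~5.10]{Vil}, there is a function of the form $u(y)=\sup_x\{c_\theta(x,y)-v(x)\}$ such that, almost surely, $u(Y)$ is finite and $Y$ minimizes $u-c_\theta(X,\cdot)$. The function $\hat u=u+\theta|\cdot|^2/2$ is convex. As $\eta$ is absolutely continuous, $Y$ is almost surely an interior point of the domain of $u$ at which $u$ is twice differentiable in the sense of Alexandrov \cite[Theorem~14.25]{Vil}. Minimality gives
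\begin{equation}\label{eq:optimality}
 \nabla u(Y)=X+\theta\nabla_yf(X,Y),\qquad A:=\nabla^2u(Y)-\theta\nabla^2_{yy}f(X,Y)\geq0.
\end{equation}
The map $(x,y)\mapsto(x+\theta\nabla_yf(x,y),y)$ is a $C^1$ diffeomorphism of $\R^{2n}$. So the first identity determines $X=S(Y)$, where $S$ is defined at the points of differentiability of $u$. Relative to this set, $S$ is differentiable wherever $u$ is twice differentiable. Differentiating the identity that defines $S$ gives $(I+\theta D_x\nabla_yf)DS=A$. Since $\nabla^2\hat u=A+\theta(I+\nabla^2_{yy}f)\geq A\geq0$, we obtain
\begin{equation}\label{eq:det}
 \det\nabla^2\hat u(Y)\geq\det A\geq(1-\theta)^n|\det DS(Y)|.
\end{equation}

Denote also by $\eta$ the density of $\eta$. Let $y$ be a Lebesgue point of this density at which $S$ is differentiable. The image under $S$ of the ball $B(y,r)$ lies within $o(r)$ of the ellipsoid $S(y)+DS(y)B(0,r)$. Since $S_\#\eta=\mu_0$, comparing masses and letting $r\to0$ gives
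\[
 \eta(y)\leq e^{-V(S(y))}|\det DS(y)|.
\]
Together with \eqref{eq:det}, this shows that $\nabla^2\hat u(Y)$ is almost surely positive definite. The gradient of a convex function is injective on the set where its Hessian is positive definite. By the change of variables formula \cite[Lemma~5.5.3]{AGS}, the law $\mu'$ of $Z=\nabla\hat u(Y)=X+\theta\Xi$ therefore has a density, whose value at $Z$ is
\[
 \frac{\eta(Y)}{\det\nabla^2\hat u(Y)}\leq(1-\theta)^{-n}e^{-V(X)}.
\]
Taylor's formula for $V$ and \eqref{eq:moments} now yield
\[
 \Ent(\mu'\mid\mu_0)\leq-n\log(1-\theta)+\E[V(Z)-V(X)]
 \leq2\theta n+\theta\sqrt{\Lambda n}\,\|\Xi\|+\frac{\Lambda\theta^2}2\|\Xi\|^2.
\]
Both $Z$ and $X^0$ are images of $Y$ under gradients of convex functions, so \eqref{eq:two-map} concludes the proof.
\end{proof}

The perturbation $f$ will be supplied by a standard use of the Moreau envelope.

\begin{lemma}\label{lem:test}
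Let $\pi_0,\pi_1\in\Pp_2(\R^d)$ with $R=W_2(\pi_0,\pi_1)>0$. There is $f\in C^2(\R^d)$ such that
\[
 -I\leq\nabla^2f\leq I,\qquad\int f\dd\pi_1-\int f\dd\pi_0\geq\frac{R^2}5,\qquad\|\nabla f\|_{L^2(\pi_0)}\leq2R.
\]
\end{lemma}

\begin{proof}
Take an optimal coupling $(Z_0,Z_1)$ and a lower semicontinuous convex function $v$ with $Z_1\in\partial v(Z_0)$. The function $\tilde v(z)=\inf_{z'}\{v(z')+|z-z'|^2/2\}$ is convex, its gradient is $1$-Lipschitz, and $\nabla\tilde v(Z_0+Z_1)=Z_1$. Hence $f(z)=\frac12\tilde v(2z)-\frac12|z|^2$ has a $1$-Lipschitz gradient, whose value at $(Z_0+Z_1)/2$ is $\zeta=(Z_1-Z_0)/2$. Expanding around this point gives $f(Z_1)-f(Z_0)\geq|\zeta|^2$ and $|\nabla f(Z_0)|\leq2|\zeta|$. Since $\|\zeta\|=R/2$, it suffices to convolve $f$ with an even mollifier of small support.
\end{proof}

\begin{proposition}\label{prop:target}
If $\eta_0,\eta_1\in\Pp_2(\R^n)$ have second moments at most $30n$, then
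\[
 W_2(\pi[\mu_0,\eta_0],\pi[\mu_0,\eta_1])\leq C\bigl(n\sqrt\Lambda\;W_2(\eta_0,\eta_1)\bigr)^{1/3}.
\]
\end{proposition}

\begin{proof}
By continuity we may assume that $\eta_0$ and $\eta_1$ are absolutely continuous and distinct. Write
\[
 \pi_i=\pi[\mu_0,\eta_i],\quad R=W_2(\pi_0,\pi_1),\quad W=W_2(\eta_0,\eta_1),\quad r=(n\sqrt\Lambda\,W)^{1/3}.
\]
The moment bounds give $R\leq C\sqrt n$, so we may assume $r^2\leq n/2$. Set
\[
 \theta=\frac{r^2}{n\sqrt\Lambda}=\frac Wr\leq\frac1{2\sqrt\Lambda}.
\]
Let $f$ be given by Lemma~\ref{lem:test}. Averaging $|\nabla f(0)|\leq|\nabla f(\omega)|+|\omega|$ over $\pi_0$ gives $|\nabla f(0)|\leq C\sqrt n$. Thus $|\nabla f(\omega)|\leq C\sqrt n+|\omega|$ for all $\omega\in\R^{2n}$.

Let $(Y_0,Y_1)$ be an optimal coupling of $\eta_0$ and $\eta_1$, and let $Y_s=(1-s)Y_0+sY_1$. The law of $Y_s$ is absolutely continuous \cite{McC}, with second moment at most $30n$. For $\vartheta\in\{0,\theta\}$, let $G_\vartheta(s)$ be the maximum of $\E c_\vartheta(X,Y_s)$ over couplings with $X\sim\mu_0$, and let $X_s^\vartheta$ be a maximizer, which is a function of $Y_s$. Lemma~\ref{lem:cost} applies with $\|\Xi\|\leq C\sqrt n$. Its right-hand side is then at most $C\theta n\sqrt\Lambda=Cr^2$. Since $\theta\sqrt n\leq r$, we get
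\begin{equation}\label{eq:same-y}
 \|X_s^\theta-X_s^0\|+\theta\|\nabla_yf(X_s^\theta,Y_s)\|\leq Cr,\qquad s\in[0,1].
\end{equation}

Using $X_s^\vartheta$ as a competitor at time $s'$, we find
\[
 G_\vartheta(s')\geq G_\vartheta(s)+(s'-s)\,\E\bigl[\bigl(X_s^\vartheta+\vartheta\nabla_yf(X_s^\vartheta,Y_s)\bigr)\cdot(Y_1-Y_0)\bigr]-\frac\vartheta2(s'-s)^2W^2.
\]
The expectation is bounded uniformly in $s$. So $G_\vartheta$ is Lipschitz, and this expectation is its derivative for almost every $s$. By \eqref{eq:same-y}, $|G_\theta'-G_0'|\leq CrW=C\theta r^2$ almost everywhere. Therefore
\[
 \theta\int f\dd\pi_1\leq G_\theta(1)-G_0(1)\leq G_\theta(0)-G_0(0)+C\theta r^2\leq\theta\,\E f(X_0^\theta,Y_0)+C\theta r^2.
\]
The first inequality uses $\pi_1$ as a competitor for $G_\theta(1)$, and the last uses $X_0^\theta$ as a competitor for $G_0(0)$. As $(X_0^0,Y_0)$ has law $\pi_0$, Taylor's formula and \eqref{eq:same-y} give
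\[
 \E f(X_0^\theta,Y_0)\leq\int f\dd\pi_0+CRr+Cr^2.
\]
Altogether $R^2/5\leq C(Rr+r^2)$, and hence $R\leq Cr$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:T1}}

Gaussian concentration is known to imply $T_2$ up to an additive constant, see Gozlan, Roberto and Samson \cite{GRS}. We include a short proof of the form we need.

\begin{lemma}\label{lem:defective}
If $\mathsf T_1(\mu)\leq2$, then $W_2^2(\mu,\nu)\leq8\Ent(\nu\mid\mu)+10$ for every probability measure $\nu$.
\end{lemma}

\begin{proof}
Let $u,v$ be bounded continuous functions with $u(x)-v(y)\leq|x-y|^2$ for all $x,y$. Set $a(x)=\mu(u\geq u(x))$ and $b(y)=\mu(v\leq v(y))$. Following Marton \cite{Mar}, apply $T_1$ to the normalized restrictions of $\mu$ to these two sets. This gives
\[
 u(x)-v(y)\leq\dist\bigl(\{u\geq u(x)\},\{v\leq v(y)\}\bigr)^2\leq4\log\frac1{a(x)}+4\log\frac1{b(y)}.
\]
For $s\in[0,1]$ we have $\mu(a\leq s)\leq s$ and $\mu(b\leq s)\leq s$. Hence $\int\log(1/b)\dd\mu\leq1$ and $\int a^{-1/2}\dd\mu\leq2$. By the variational formula for entropy, the latter implies $\int\log(1/a)\dd\nu\leq2\Ent(\nu\mid\mu)+2\log2$. Integrate the displayed inequality against $\nu(\mathrm dx)\mu(\mathrm dy)$ and use Kantorovich duality.
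\end{proof}

We also use the theorem of Bobkov and G\"otze \cite{BG}: $\mathsf T_1(\mu)\leq T$ if and only if $\int e^{\lambda f}\dd\mu\leq e^{T\lambda^2/4}$ for all $\lambda\in\R$ and all $1$-Lipschitz functions $f$ of mean zero.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Translating the endpoints only translates $\mu_t$, so we assume that both are centered. They satisfy $\mathsf T_1(\mu_i)\leq2$. Each coordinate thus has variance at most $1$, and $\int|x|^2\dd\mu_i\leq n$.

Let $\pi=\pi[\mu_0,\mu_1]$ and $\sigma=(\frac{\mathrm d\nu}{\mathrm d\mu_t}\circ e_t)\,\pi$. Then $(e_t)_\#\sigma=\nu$, so $W_2(\mu_t,\nu)\leq W_2(\pi,\sigma)$. Also $\Ent(\sigma\mid\pi)\leq h$. By data processing and Lemma~\ref{lem:defective}, the marginals $\nu_0,\nu_1$ of $\sigma$ satisfy $W_2^2(\mu_i,\nu_i)\leq18h$. Their second moments are therefore at most $(\sqrt n+\sqrt{18h})^2$, and
\begin{equation}\label{eq:trivial}
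 W_2(\pi,\sigma)\leq C(\sqrt n+\sqrt h).
\end{equation}
This settles the case $h\geq n$. If $h\leq n$, the second moment of $\nu_1$ is at most $30n$. Lemma~\ref{lem:reweight} and Proposition~\ref{prop:target} then give
\[
 W_2(\pi,\sigma)\leq W_2(\sigma,\pi[\mu_0,\nu_1])+W_2(\pi[\mu_0,\nu_1],\pi)\leq\sqrt{2h}+C\bigl(n\sqrt{\Lambda h}\bigr)^{1/3}.
\]
Combining this with \eqref{eq:trivial} proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:T1}]
The lower bound is Theorem~\ref{thm:lower} with $h=1$. For the upper bound, note that $\Psi(h)\leq2\sqrt{Kh}$ for $h\geq1$. Let $f$ be $1$-Lipschitz with $\int f\dd\mu_t=0$, and let $r>0$ satisfy $\mu_t(f\geq r)>0$. Theorem~\ref{thm:upper}, applied to $\nu=\mu_t(\,\cdot\mid f\geq r)$, gives
\[
 r^2\leq W_1^2(\mu_t,\nu)\leq CK\Bigl(1+\log\frac1{\mu_t(f\geq r)}\Bigr).
\]
The same holds for $-f$, so $\mu_t(|f|\geq r)\leq2e^{1-cr^2/K}$ for all $r>0$. For a centered variable, this tail bound implies $\int e^{\lambda f}\dd\mu_t\leq e^{CK\lambda^2}$. The Bobkov--G\"otze theorem concludes the proof.
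\end{proof}

Inequality \eqref{eq:trivial} uses only $\mathsf T_1(\mu_i)\leq2$. Under this sole assumption, the last argument gives the bound $\mathsf T_1(\mu_t)\leq Cn$ mentioned in the introduction.

\section{Counterexamples in dimension two}\label{sec:plane}

Corollary~\ref{cor:T1} has no analogue for $\mathsf T_2$ or $C_P$, even with a constant depending on the dimension. To see this, we pinch the channel of Section~\ref{sub:planar}. Closing it completely shows that the disconnection found in \cite[Proposition~5.1]{GMW} can occur with a standard Gaussian endpoint.

\begin{theorem}[Loss of the Poincar\'e inequality]\label{thm:plane}
Let $\mu_0=\gamma_2$.
\begin{enumerate}
\item[(i)] For every $N>0$, there is a Gaussian contraction $\mu_1$ such that $\mathsf T_2(\mu_t)\geq2C_P(\mu_t)\geq N\bar t^{\,2}$ for all $t\in(0,1)$.
\item[(ii)] There is a compactly supported $\mu_1$, satisfying a logarithmic Sobolev inequality and $T_2$, such that for all $t\in(0,1)$ the support of $\mu_t$ is disconnected and $C_P(\mu_t)=\mathsf T_2(\mu_t)=\infty$.
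\end{enumerate}
\end{theorem}

\begin{proof}
Take $\ell=3$ and $b>0$ in \eqref{eq:potential}, and let $\mu_1=(\nabla\varphi/L)_\#\gamma_2$. Split the plane into
\[
 \Omega_0=\Omega\cap\{z<-2\},\qquad\Omega_*=\Omega\cap\{-2\leq z<-1\},\qquad\Omega_1=\R^2\setminus(\Omega_0\cup\Omega_*).
\]
We have $w\geq bk(0)$ on $[-4,-3]$ and $w(z)=\delta|z|$ on $[-2,-1]$. Hence $\gamma_2(\Omega_0)\geq cb$, $\gamma_2(\Omega_*)\leq C\delta$ and $\gamma_2(\Omega_1)\geq1/2$.

On $\Omega_0$ we have $z<-2$ and $\partial_s\varphi=0$. Almost everywhere on $\Omega_1$ we have $z\geq-1$ or $|\partial_s\varphi|=1$. Up to null sets, the graphs of $\nabla\varphi/L$ over $\Omega_0$ and $\Omega_1$ are thus at distance at least $1/L$. By \eqref{eq:bilip}, their images $A_0,A_1$ under $e_t$ are at distance at least $\bar t/L$. Choose a bounded smooth function $f$, equal to $0$ near $A_0$ and to $1$ near $A_1$, with $|\nabla f|\leq C/\bar t$. Then
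\begin{equation}\label{eq:neck}
 \operatorname{Var}_{\mu_t}(f)\geq cb,\qquad\int|\nabla f|^2\dd\mu_t\leq C\delta/\bar t^{\,2}.
\end{equation}

For (i), take $b=\delta^{2/3}$. Lemma~\ref{lem:param} shows that $\mu_1$ is a Gaussian contraction, and \eqref{eq:neck} gives $C_P(\mu_t)\geq c\,\bar t^{\,2}\delta^{-1/3}$. It suffices to choose $\delta$ small.

For (ii), take $\delta=0$ and $b=1$. Then $\Omega_*$ is empty, so the support of $\mu_t$ is disconnected, and \eqref{eq:neck} gives $C_P(\mu_t)=\infty$. It remains to prove the inequalities for $\eta$, of which $\mu_1$ is a dilation. On $[-6,1]$ we have $(\psi'')^2\leq Cw$: this follows from $(k'')^2\leq Ck$ when $z\leq0$, and from \eqref{eq:top} when $z\geq0$. By \eqref{eq:rho-circle} and \eqref{eq:rho-segment},
\[
 \int_J\frac{\mathrm dr}{\rho(r)}\leq C+C\int_{\{\psi''>0\}}\frac{(\psi'')^2}{w}\dd z\leq C.
\]
For $u\in C^1(\R^2)$ and $u_0=u-\int u\dd\eta$, the Cauchy--Schwarz inequality along $\Gamma$ therefore gives $\|u_0\|_{L^\infty(\eta)}^2\leq C\int|\nabla u|^2\dd\eta$. Write $\operatorname{Ent}_\eta(v)=\int v\log(v/\int v\dd\eta)\dd\eta$. By the lemma of Rothaus \cite{Rot},
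\[
 \operatorname{Ent}_\eta(u^2)\leq\operatorname{Ent}_\eta(u_0^2)+2\int u_0^2\dd\eta\leq3\|u_0\|_{L^\infty(\eta)}^2\leq C\int|\nabla u|^2\dd\eta.
\]
This is the logarithmic Sobolev inequality. It implies $T_2$ by the Otto--Villani theorem \cite{OV}, applied after convolution with a Gaussian measure whose variance tends to zero.
\end{proof}

\end{document}
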